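# Sharp Limits on Common Randomness Generation from a Poisson Source at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-letter formula for the one-way common randomness (CR) capacity is known to extend to countable sources such as the bivariate Poisson source. We determine how far it can be sharpened at low rates for this source, with fixed positive intensities. The communication per nat of CR approaches its limit only at speed $1/\ln\ln(1/R)$ as the communication rate $R$ tends to zero, so coming within $\delta$ of the limit takes doubly exponentially many samples per nat. We then consider $k$ nats of min-entropy generated from $n$ samples over a finite-alphabet memoryless channel, where $k\to\infty$ and $n/k\to\infty$. With $\ell=\ln\min\{k,\ln(n/k)\}$, the required communication has a second-order term of order $k/\ell$. At a fixed fraction below the threshold, the best agreement probability is $e^{-\Theta(k/\ell)}$. We find the leading constant in each case. In particular, no exponential strong converse holds uniformly in $n$. The converse proofs rest on a new hypercontractive inequality for functions of bounded oscillation.

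## I. Introduction

In common randomness (CR) generation, two terminals observe correlated sources and use a limited amount of communication to agree on a random variable. Such a variable is a resource for identification, randomized coding and key generation. Ahlswede and Csiszár [2] found the CR capacity of finite sources with one-way communication. Labidi, Ezzine, Deppe, Wiese and Boche [1] extended the formula to countable alphabets under a moment condition, with a weak converse. Their motivating example is the Poisson source of optical and molecular communication, for which they do not evaluate the formula. Polish alphabets were treated later in [3].

Much more is known for binary symmetric and Gaussian sources of correlation $\varrho$. Generating $k$ nats takes about $(1-\varrho^2)k$ nats of communication. With a fixed fraction less, the agreement probability is exponentially small in $k$, however many samples are used. This goes back to Bogdanov and Mossel [4] and to Guruswami and Radhakrishnan [5]. Ghazi and Jayram [6] showed that polynomially many samples already attain the optimal exponent. Further converses were derived from smoothed Brascamp–Lieb inequalities in [7] and, recently, from Rényi contraction in [8].

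The converses in [4], [5] use hypercontractivity, which the Poisson source lacks [9]. Its known substitutes are restricted to non-increasing functions [10] or have a weaker exponential form [11], [12]. Its strong data processing constant follows from the inequalities of Wu [13] and Yu [14], and this constant gives the slope of the CR capacity at rate zero [15], [16]. We know of no earlier determination of the quantities below.

Let $\rho$ and $\sigma$ be the fractions of the sender's and the receiver's intensity that are common to both. Put

$$\Gamma(\ell)=1-\rho+\frac{\rho\ln(1/\sigma)}{\ell-\ln\ell}.\tag{1}$$

The term $1-\rho$ corresponds to the known slope. We prove the following, each with matching bounds.

1. At a small communication rate $R$, one nat of CR costs $\Gamma(\ell)+O(\ell^{-2})$ nats of communication, where $\ell=\ln\ln(1/R)$.
2. Let $k\to\infty$ and $n/k\to\infty$, and put $\ell=\ln\min\{k,\ln(n/k)\}$. Agreeing on $k$ nats of min-entropy from $n$ samples, with any fixed probability in $(0,1)$, costs $k\Gamma(\ell)+O(k/\ell^2)$ nats.
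3. In the same regime, with $\beta k$ nats of communication and $0<\beta<1-\rho$, the best agreement probability is $\exp(-(d(1-\beta\|\rho)+o(1))k/\ell)$, where $d$ is the binary divergence. We also settle the case without communication.

Thus the converse of [1] cannot be strengthened to the exponential form of [5], even for a source of full support with super-exponentially decaying tails. The conclusion of [6] fails as well: polynomially many samples lose an unbounded factor in the exponent.

Our main tool is Theorem 4. Its proof uses the interpolation behind Wu's inequality [13], [17] and Gross's differentiation argument [18]. Comparing entropy inequalities on functions with bounded ratios is a known idea [19]. Applied directly to ratios at most $e^\omega$, it loses a factor of order $\omega$. The new step reduces this loss to $\ln\omega$, which is precise enough to give the sharp constants.

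*Paper Outline:* Section II proves the inequality. Section III gives the model and the main results. Sections IV and V contain the direct and converse proofs, and Section VI concludes.

## II. Preliminaries

### A. Notations

Logarithms are natural and $\mathbb N_0=\{0,1,\dots\}$. Expectation under $\mathrm{Poi}(\lambda)$ is written $\mathbb E_\lambda$, and $\mathrm{Ent}_\lambda f=\mathbb E_\lambda[f\ln f]-\mathbb E_\lambda f\,\ln\mathbb E_\lambda f$. We put $f_+(x)=f(x+1)$ and

$$\phi(r)=r\ln r-r+1,\qquad d(\theta\|\rho)=\theta\ln\tfrac\theta\rho+(1-\theta)\ln\tfrac{1-\theta}{1-\rho}.$$

For bounded $f$,

$$\tfrac{d}{d\lambda}\mathbb E_\lambda f=\mathbb E_\lambda[f_+-f],\qquad \mathbb E_\lambda[xf(x)]=\lambda\,\mathbb E_\lambda f_+ .\tag{2}$$

We use the Donsker–Varadhan inequality

$$\mathbb E_Qf\le D(Q\|P)+\ln\mathbb E_Pe^f.\tag{3}$$

A memoryless channel $W$ with finite alphabets and capacity $C(W)>0$ has the following standard properties [21]. Here $\Delta>0$, and the constants $c_W,c_W'>0$ depend only on $W$.

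* **(C1)** Let $Q$ be the capacity-achieving output distribution. For every input word $t$ of length $N$, the output $Z$ satisfies $W^N(Z|t)>e^{NC(W)+\Delta}Q^N(Z)$ with probability at most $e^{-c_W\Delta^2/N}$. This is Hoeffding's inequality.
* **(C2)** If $\ln N_{\rm b}\le NC(W)-\Delta$, there is a code of length $N$ with $N_{\rm b}$ messages and maximal error at most $c_W'N/\Delta^2+e^{-\Delta/2}$. This is Feinstein's lemma with Chebyshev's inequality.

### B. A Restricted Hypercontractive Inequality

**Definition 1.** Let $V_0,V_1,V_2$ be independent Poisson variables with fixed means $\lambda_0,\lambda_1,\lambda_2>0$. The *Poisson source* is $X=V_0+V_1$, $Y=V_0+V_2$. Its means are $\lambda_X$ and $\lambda_Y$, and

$$\rho=\lambda_0/\lambda_X,\qquad\sigma=\lambda_0/\lambda_Y .$$

Given $X$, the variable $V_0$ is $\mathrm{Bin}(X,\rho)$. For $n$ i.i.d. samples we write $Tw(x^n)=\mathbb E[w(Y^n)\mid X^n=x^n]$. The functions $w(y)=z^y$ with $z\to\infty$ show that $T$ is unbounded from $L^p$ to $L^{p'}$ whenever $p'>p\ge1$. We therefore restrict the class of functions.

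**Definition 2.** A function $g:\mathbb N_0^n\to(0,\infty)$ is *$\omega$-regular* if $g(y)\le e^\omega g(y')$ whenever $y$ and $y'$ differ in one coordinate, by any amount.

For $q\in(0,1)$, let $\psi_q(r)=(1-q)r+q-r^{1-q}\ge0$. Let $h(x)=x/(1-e^{-x})$, with $h(0)=1$. We have

$$0\le h'\le1\ \text{ on }\mathbb R,\qquad h'\ge\tfrac12\ \text{ on }[0,\infty).\tag{4}$$

Indeed, $1/h(x)=\int_0^1e^{-xu}du$ is decreasing, $h(x)-h(-x)=x$, and $h(x)-\frac x2=\frac x2\coth\frac x2$ is increasing for $x\ge0$.

**Lemma 3.** Let $\lambda>0$, $M>1$ and $q\in(0,1)$. If $f:\mathbb N_0\to(0,\infty)$ is $\lambda\phi(M)$-regular, then

$$\mathrm{Ent}_\lambda f\le\kappa_q\,\lambda\,\mathbb E_\lambda\big[f\,\psi_q(f_+/f)\big],\qquad \kappa_q=\frac{h(q\ln M)+q}{q(1-q)}.$$

*Proof.* For $s\in[0,1]$, let $f_s(x)=\mathbb Ef(x+V)$ with $V\sim\mathrm{Poi}(\lambda s)$, and let $r_s=(f_s)_+/f_s$. Differentiating $\mathbb E_{\lambda(1-s)}[f_s\ln f_s]$ by (2) and integrating over $s$ gives

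$$\mathrm{Ent}_\lambda f=\lambda\int_0^1\mathbb E_{\lambda(1-s)}\big[f_s\,\phi(r_s)\big]\,ds.\tag{5}$$

We first show that $r_s\le M/s$ for $s>0$. Fix $x$, and let $Q$ have density $f(x+\cdot)/f_s(x)$ with respect to $\mathrm{Poi}(\lambda s)$. By (2), $Q$ has mean $\lambda s\,r_s(x)$. Hence

$$\lambda s\,\phi(r_s(x))\overset{(a)}{\le}D(Q\|\mathrm{Poi}(\lambda s))\overset{(b)}{\le}\lambda\phi(M),$$

where $(a)$ is (3) for the function $v\mapsto v\ln r_s(x)$, and $(b)$ holds because the density is at most $e^{\lambda\phi(M)}$. The ratio $\phi(r)/r$ is increasing for $r\ge1$, so $r>M/s$ would give $s\phi(r)>\phi(M)$. Therefore $r_s\le M/s$.

By Cauchy's mean value theorem, for $r\ne1$ there is $\xi$ between $1$ and $r$ with

$$\frac{\phi(r)}{\psi_q(r)}=\frac{\phi'(\xi)}{\psi_q'(\xi)}=\frac{h(q\ln\xi)}{q(1-q)}.$$

Together with (4), this yields

$$\phi(r_s)\le\frac{h(q\ln M)+q\ln(1/s)}{q(1-q)}\,\psi_q(r_s).$$

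The map $(u,v)\mapsto u\psi_q(v/u)$ is convex. Jensen's inequality therefore gives $\mathbb E_{\lambda(1-s)}[f_s\psi_q(r_s)]\le\mathbb E_\lambda[f\psi_q(f_+/f)]$. Insert both bounds into (5) and use $\int_0^1\ln(1/s)\,ds=1$. ∎

**Theorem 4.** Let $\omega>0$ and $0<\gamma\le\frac12$. Define $M>1$ by $\rho\sigma\lambda_0\,\phi(M)=\omega$, and put

$$\nu=(1+4\gamma)\ln M+8,\qquad \gamma^*=\frac1\nu\ln\Big(1-\rho+\rho\exp\big(\nu\gamma\sigma^{1/\nu}\big)\Big).$$

Then $\rho\sigma\gamma\le\gamma^*\le\gamma$. For every $n$ and every $\omega$-regular $g$ on $\mathbb N_0^n$,

$$\|T(g^\gamma)\|_{L^{1/\gamma^*}(P_X^n)}\le\big(\mathbb E\,g(Y^n)\big)^\gamma.\tag{6}$$

*Proof.* The bounds on $\gamma^*$ follow from $\rho x\le\ln(1-\rho+\rho e^x)\le x$ for $x\ge0$.

Let $0<q\le\gamma$. By (4), $h(x)\le1+x$ for $x\ge0$. Hence

$$\kappa_{1-q}\le\frac{\ln M+3}{q}\le\frac\nu q.\tag{7}$$

With $H=h(q\ln M)$, we also have

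$$q\kappa_q=H+\frac{q(H+1)}{1-q}\le H+2q(2+\gamma\ln M)=H+\frac q2(\nu-\ln M)\le h(q\nu),$$

where the last step uses (4). Thus

$$\kappa_q\le\frac{\nu}{1-e^{-q\nu}}.\tag{8}$$

Consider first $n=1$. We join the triple $(u,\lambda,q)=(g^\gamma,\lambda_Y,\gamma)$ to $(T(g^\gamma),\lambda_X,\gamma^*)$ by a path along which $G=q\ln\mathbb E_\lambda u^{1/q}$ does not increase. This proves (6).

Along the path, $\lambda\ge\lambda_0$ and $\gamma^*\le q\le\gamma$, and every value of $u$ is an average of values of $g^\gamma$. So $f=u^{1/q}$ is $\omega/(\rho\sigma)$-regular. Since $\omega/(\rho\sigma)\le\lambda\phi(M)$, Lemma 3 applies to $f$. Put $r=f_+/f$, and let a dot denote the derivative in the path parameter $\tau$. By (2),

$$(\mathbb E_\lambda f)\,\dot G=-\dot q\,\mathrm{Ent}_\lambda f+q\dot\lambda\,\mathbb E_\lambda[f(r-1)]+\mathbb E_\lambda[f\dot u/u].\tag{9}$$

Termwise differentiation is valid because $u$ is bounded away from $0$ and $\infty$, and $\dot u(x)=O(1+x)$ on both segments below.

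*First segment.* For $0\le\tau\le\lambda_2$, let

$$u(x)=\mathbb E\,g^\gamma(x+\mathrm{Poi}(\tau)),\qquad\lambda=\lambda_Y-\tau,\qquad q=\gamma(\lambda/\lambda_Y)^{1/\nu}.$$

Then $\dot u/u=r^q-1$, and the right-hand side of (9) equals

$$\frac{q}{\nu\lambda}\,\mathrm{Ent}_\lambda f-\mathbb E_\lambda[f\psi_{1-q}(r)].$$

This is non-positive by Lemma 3 and (7). The segment ends at $(u_1,\lambda_0,\gamma_1)$, where $u_1(x)=\mathbb E[g^\gamma(Y)\mid V_0=x]$ and $\gamma_1=\gamma\sigma^{1/\nu}$.

*Second segment.* For $0\le\tau\le\ln(1/\rho)$, let

$$u(x)=\mathbb E\,u_1(\mathrm{Bin}(x,e^{-\tau})),\qquad\lambda=\lambda_0e^\tau,\qquad q=\tfrac1\nu\ln\big(1+e^{-\tau}(e^{\nu\gamma_1}-1)\big).$$

Here $\dot u(x)=x(u(x-1)-u(x))$, so (2) gives $\mathbb E_\lambda[f\dot u/u]=\lambda\mathbb E_\lambda[f(r^{1-q}-r)]$. The right-hand side of (9) equals

$$\frac{1-e^{-q\nu}}{\nu}\,\mathrm{Ent}_\lambda f-\lambda\,\mathbb E_\lambda[f\psi_q(r)].$$

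This is non-positive by Lemma 3 and (8). The segment ends at the required triple.

For $n>1$ we use induction. Let $w(y_1,x')=\mathbb E[g^\gamma(y_1,Y_2^n)\mid X_2^n=x']$. For each $x'$, the function $w(\cdot,x')^{1/\gamma}$ is $\omega$-regular. Hence

$$\|T(g^\gamma)\|_{1/\gamma^*}\overset{(a)}{\le}\big\|\,\|w\|_{L^{1/\gamma}(y_1)}\big\|_{L^{1/\gamma^*}(x')}\overset{(b)}{\le}\big\|\,\|w\|_{L^{1/\gamma^*}(x')}\big\|_{L^{1/\gamma}(y_1)}\overset{(c)}{\le}(\mathbb Eg)^\gamma,$$

where $(a)$ is the case $n=1$, $(b)$ is Minkowski's inequality with $\gamma^*\le\gamma$, and $(c)$ is the induction hypothesis. ∎

## III. System Model, Definitions and Main Results

### A. System Model and Definitions

Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. Terminal $A$ computes $K=\Phi(X^n)$ and sends a word $\Lambda(X^n)$ over $N$ uses of a memoryless channel $W$. Terminal $B$ receives $Z^N$ and computes $L=\Psi(Y^n,Z^N)$. Both $K$ and $L$ take values in a finite set $\mathcal K$.

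In [1], $N=n$. The CR capacity is the largest rate $H(K)/n$ attainable with vanishing $\Pr\{K\ne L\}$ and $\ln|\mathcal K|=O(n)$. The main theorem of [1] assumes that $\mathbb E\ln^2P_X(X)$ and $\mathbb E\ln^2P_Y(Y)$ are finite, which holds here. It states that the CR capacity is $F(C(W))$, where

$$F(R)=\sup\big\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le R\big\}.$$

We take the supremum over all discrete $U$. The moment condition that [1] places on $U$ does not change it: merging all but finitely many values of $U$ does not increase $I(U;X|Y)$ and loses arbitrarily little of $I(U;X)$. We use [1] only to interpret $F$ as a capacity.

A Shannon entropy requirement admits no strong converse, since $K$ may be constant with probability $\frac12$ and long otherwise. For statements about the agreement probability, we therefore use min-entropy, as in [4]–[6].

**Definition 5.** $S(n,k,N)$ is the supremum of $\Pr\{K=L\}$ over all protocols with $n$ samples, $N$ channel uses and $\max_j\Pr\{K=j\}\le e^{-k}$.

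### B. Main Results

All results concern the source of Definition 1, and $\Gamma$ is defined in (1).

**Theorem 6.** As $R\to0$, with $\ell=\ln\ln(1/R)$,

$$\frac{R}{F(R)}=\Gamma(\ell)+O(\ell^{-2}).\tag{10}$$

Consequently, as $\delta\to0$, the infimum of the number $1/F(R)$ of samples per nat of CR, over all $R>0$ with $R/F(R)\le1-\rho+\delta$, is

$$\exp\big(\Theta(\delta^{-1}\sigma^{-\rho/\delta})\big).$$

In the next two theorems, $W$ is a fixed channel with finite alphabets and $C(W)>0$. Limits are taken along any sequence of triples $(n,k,N)$ with $k\to\infty$ and $n/k\to\infty$, and

$$\ell=\ln\min\{k,\ln(n/k)\}.\tag{11}$$

Note that $\ell\to\infty$, $k\ge e^\ell$ and $n\ge k\exp(e^\ell)$.

**Theorem 7.** There is a constant $c_0$, depending only on the source, such that

$$S(n,k,N)\to\begin{cases}1&\text{if }NC(W)\ge k\Gamma(\ell)+c_0k/\ell^2,\\[2pt]0&\text{if }NC(W)\le k\Gamma(\ell)-c_0k/\ell^2.\end{cases}$$

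**Theorem 8.**

1. If $NC(W)/k\to\beta\in(0,1-\rho)$, then
$$\ln S(n,k,N)=-\big(d(1-\beta\|\rho)+o(1)\big)\frac k\ell .$$
2. Without communication,
$$\ln S(n,k,0)=-\Big(\ln\frac1{\min\{\rho,\sigma\}}+o(1)\Big)\frac k\ell .$$

**Remark 9.** If $n\ge ke^k$, then $\ell=\ln k$. The second-order term in Theorem 7 and the exponents in Theorem 8 are then of order $k/\ln k$. If $n=k^c$ with fixed $c>1$, they are of order $k/\ln\ln k$. Attaining the unlimited-sample exponent up to a factor $1+o(1)$ requires $n\ge\exp(k^{1-o(1)})$. For binary symmetric and Gaussian sources, polynomially many samples suffice [6, Theorem 2].

## IV. Direct Proofs of Theorems 6–8

The schemes use the positions at which $X_i$ takes one large value $m$. Put

$$b_m=-\ln P_X(m),\qquad a_m(\theta)=\theta m\ln\frac{\theta m}{e\lambda_Y},\qquad\Gamma_\theta(\ell)=1-\theta+\frac{\theta\ln(\rho/(\theta\sigma))}{\ell-\ln\ell},$$

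so that $\Gamma_\rho=\Gamma$. From now on, $\ell$ is sufficiently large.

**Lemma 10.** Let $x\in[e^\ell/3,e^\ell/2]$, and let $m$ be the least non-negative integer with $b_m\ge x$. Then $b_m=x+O(\ell)$ and $b_m/m=\ell-\ln\ell+O(1)$. Uniformly in $\theta\in[\rho/2,1]$,

$$1-a_m(\theta)/b_m=\Gamma_\theta(\ell)+O(\ell^{-2}).$$

*Proof.* Stirling's formula gives $b_m=m\ln(m/(e\lambda_X))+O(\ln m)$. From $b_{m-1}<x\le b_m$ we get $\ln m=\ell-\ln\ell+O(1)$. Since $b_m-b_{m-1}=\ln(m/\lambda_X)$, the first two claims follow. As $\lambda_Y/\lambda_X=\rho/\sigma$,

$$a_m(\theta)=\theta b_m-\theta m\ln\frac{\rho}{\theta\sigma}+O(\ln m).$$

Dividing by $b_m$ gives the last claim. ∎

### A. The Capacity

Let $\ell=\ln\ln(1/R)$, and take $m$ from Lemma 10 with $x=e^\ell/2$. Then $p=P_X(m)\ge R$. For $U=\mathbf 1\{X=m\}$,

$$pb_m\le I(U;X)\le p(b_m+1),\qquad I(U;Y)\ge p\,D(P_{Y|X=m}\|P_Y)\ge p\,a_m(\rho).$$

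The last step is (3) for $y\mapsto y\ln(\rho m/\lambda_Y)$, together with $\mathbb E[Y|X=m]\ge\rho m$. Hence $I(U;X)-I(U;Y)\le\bar R$, where

$$\bar R=p\,(b_m+1-a_m(\rho))\ge p\ge R.$$

Erase $U$ independently with probability $1-R/\bar R$. This multiplies both mutual informations by $R/\bar R$, so $F(R)\ge pb_mR/\bar R$. By Lemma 10, $R/F(R)\le\Gamma(\ell)+O(\ell^{-2})$.

### B. Protocols with Communication

Now $\ell$ is given by (11). As in [5], [6], Terminal $A$ sends a hash of a rare event that it has observed. The choice of the event is specific to the Poisson source. Let $\theta\in[\rho/2,1)$ and $k/\ell^2\le\Delta\le k$.

**Code Construction:** Put $J=\lceil2ke^{-\ell}\rceil$, so that $k/J\in[e^\ell/3,e^\ell/2]$. Take $m$ from Lemma 10 with $x=k/J$, and let $p=P_X(m)$. Then

$$k\le Jb_m\le k+O(k\ell e^{-\ell}),\qquad mJ=(1+o(1))\,k/\ell.\tag{12}$$

Let $n'=\lceil\ell J/p\rceil$. We have $n'\le k\exp(e^\ell/2+O(\ell))\le n/2$. Define

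$$r_\theta=J\big(b_m-a_m(\theta)+\ln(2e\ell)\big).$$

By Lemma 10 and (12),

$$r_\theta=k\Gamma_\theta(\ell)+O(k/\ell^2).\tag{13}$$

Assign each $J$-subset of $\{1,\dots,n'\}$ independently and uniformly to one of $N_{\rm b}=\lceil e^{r_\theta+\Delta}\rceil$ bins. Suppose that

$$NC(W)\ge r_\theta+3\Delta.\tag{14}$$

By (C2), a bin index can be sent in $O(k)$ of the channel uses with maximal error $o(1)$.

**Encoder:** Let $\mathcal G$ be the event that $X_i=m$ for at least $J$ indices $i\le n'$. On $\mathcal G$, let $K$ be the set of the first $J$ such indices, and send its bin. Each such value of $K$ has probability at most $p^J\le e^{-k}$.

Outside $\mathcal G$, let $K$ be the string $(\mathbf 1\{X_i=0\})_{n'<i\le n}$, and send any word. Each such string has probability $e^{-\Omega(n)}\le e^{-k}$. So $K$ satisfies Definition 5.

**Decoder:** Let $\mathcal L$ be the list of $J$-subsets $\mathcal I\subset\{1,\dots,n'\}$ with $\sum_{i\in\mathcal I}Y_i\ge\theta mJ$. If exactly one member of $\mathcal L$ lies in the decoded bin, output it. Otherwise output a fixed value.

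**Error Analysis:** By Chebyshev's inequality, $\Pr\{\mathcal G\}\ge1-4/\ell$. The Chernoff bound for $\mathrm{Poi}(J\lambda_Y)$ gives

$$\mathbb E|\mathcal L|\le\binom{n'}{J}e^{-Ja_m(\theta)}\le(2e\ell/p)^Je^{-Ja_m(\theta)}=e^{r_\theta}.$$

Consider the event that $\mathcal G$ holds and a member of $\mathcal L$ other than $K$ shares the bin of $K$. Averaged over the binning, its probability is at most $\mathbb E|\mathcal L|/N_{\rm b}\le e^{-\Delta}$. Fix a binning that meets this bound.

Given any $X^n$ in $\mathcal G$, the sum of the common counts $V_{0,i}$ over $i\in K$ is $\mathrm{Bin}(mJ,\rho)$. This sum is at most $\sum_{i\in K}Y_i$. Therefore

$$S(n,k,N)\ge(1-o(1))\Pr\{\mathrm{Bin}(mJ,\rho)\ge\theta mJ\}-e^{-\Delta}.\tag{15}$$

For Theorem 7, take $\theta=\rho-\ell^{-2}$ and $\Delta=k/\ell^2$. By (13), condition (14) holds if $c_0$ is large enough. By Chebyshev's inequality, the probability in (15) is at least $1-\ell^4/(mJ)$. This tends to $1$ by (12), because $k\ge e^\ell$.

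For part 1 of Theorem 8, fix $\theta\in(1-\beta,1)$ and take $\Delta=k\ell^{-1/4}$. Then (14) holds eventually. By Cramér's theorem and (12), the probability in (15) is $\exp(-(d(\theta\|\rho)+o(1))k/\ell)$, and $e^{-\Delta}$ is negligible beside it. Letting $\theta\downarrow1-\beta$ gives the lower bound on $S$.

### C. The Protocol without Communication

Keep $J$ and $m$. Put $\bar p=P_X(m)+P_Y(m)$ and $n''=J\lceil1/\bar p\rceil\le n'$. Both terminals apply the encoder's rule for $K$ to their own samples, with $n''$ in place of $n'$. They agree if $X_i=Y_i=m$ at $J$ indices $i\le n''$ and neither count equals $m$ at the other indices $i\le n''$. Hence

$$S(n,k,0)\ge\binom{n''}{J}P_{XY}(m,m)^J(1-\bar p)^{n''}\ge\Big(\frac{P_{XY}(m,m)}{\bar p}\Big)^Je^{-O(J)}.$$

We have $P_{XY}(m,m)\ge e^{-\lambda_0-\lambda_1-\lambda_2}\lambda_0^m/m!$ and $\bar p\le2\max\{\lambda_X,\lambda_Y\}^m/m!$. So

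$$S(n,k,0)\ge\min\{\rho,\sigma\}^{mJ}e^{-O(J)}.$$

Since $J=o(k/\ell)$, (12) gives the lower bound in part 2 of Theorem 8. This completes the direct proofs.

## V. Converse Proofs

We apply Theorem 4 with $\omega=8e^\ell$ and two choices of $\gamma$.

**Lemma 11.** Let $\omega=8e^\ell$ and $\ell\to\infty$.

1. If $\gamma=\ell^{-3}$, then $1-\gamma^*/\gamma\ge\Gamma(\ell)-O(\ell^{-2})$.
2. If $\gamma=t/\ell$ with fixed $t>0$, then $\ell\gamma^*\to\ln(1-\rho+\rho e^t)$.

*Proof.* Since $\phi(M)=\Theta(e^\ell)$, we have $\ln M=\ell-\ln\ell+O(1)$. In both cases it follows that $\nu=\ell-\ln\ell+O(1)$, which gives part 2. For part 1, Hoeffding's bound $\ln(1-\rho+\rho e^x)\le\rho x+x^2/8$ yields

$$\frac{\gamma^*}\gamma\le\rho\sigma^{1/\nu}+\frac{\nu\gamma}8=\rho-\frac{\rho\ln(1/\sigma)}{\ell-\ln\ell}+O(\ell^{-2}).\qquad∎$$

Below we write $A_Y=\sum_y\sqrt{P_Y(y)}$, which is finite.

### A. The Capacity

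Let $\ell=\ln\ln(1/R)$, $\gamma=\ell^{-3}$ and $\eta=R^4$. Let $U$ be admissible for $F(R)$. For each value $u$, let $g_u(y)$ be the ratio $P_{Y|U}(y|u)/P_Y(y)$ clipped to $[\eta,1/\eta]$. Then $g_u$ is $8e^\ell$-regular and $\mathbb Eg_u(Y)\le1+\eta$.

By Jensen's inequality, $T(g_u^\gamma)\ge\exp(\gamma T\ln g_u)$. So (6) gives

$$\ln\mathbb E\exp\Big(\frac\gamma{\gamma^*}(T\ln g_u)(X)\Big)\le\frac{\gamma}{\gamma^*}\,\eta .$$

Apply (3) with $Q=P_{X|U=u}$, average over $u$, and use the Markov chain $U-X-Y$. This yields

$$\mathbb E\ln g_U(Y)\le\frac{\gamma^*}\gamma I(U;X)+\eta.$$

The unclipped ratio is at most $1/P_Y(y)$. Clipping therefore lowers its logarithm by at most $\max\{0,\ln(\eta/P_Y(y))\}\le\sqrt{\eta/P_Y(y)}$. It follows that

$$I(U;Y)\le\frac{\gamma^*}\gamma I(U;X)+\eta+A_Y\sqrt\eta .$$

Since $I(U;X)\le H(X)<\infty$, we obtain $(1-\gamma^*/\gamma)F(R)\le R+O(R^2)$. Part 1 of Lemma 11 completes the proof of (10).

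It remains to derive the second statement of Theorem 6. Erasing $U$ shows that $R/F(R)$ is non-decreasing. By (10), its excess over $1-\rho$ is $\rho\ln(1/\sigma)/(\ell-\ln\ell+O(1))$ for small $R$. The excess thus crosses $\delta$ where

$$\ell-\ln\ell=\frac{\rho\ln(1/\sigma)}{\delta}+O(1),$$

that is, where $\ln(1/R)=\Theta(\delta^{-1}\sigma^{-\rho/\delta})$. Since $F(R)=\Theta(R)$ for small $R$, Theorem 6 follows. ∎

### B. A Bound on the Agreement Probability

From here on, $\ell$ is given by (11). We replace the indicators of the decoding sets by regular functions. Smoothing indicators before applying a functional inequality is an idea used in [20].

**Lemma 12.** Let $\Delta\ge k/\ell^2$, with $\ell$ sufficiently large. There is a set $\mathcal T\subset\mathbb N_0^n$ with $\Pr\{Y^n\notin\mathcal T\}\le e^{-\Delta/4}$ and the following property. For every $\mathcal B\subset\mathbb N_0^n$ there is an $8e^\ell$-regular function $g\ge\mathbf 1_{\mathcal B\cap\mathcal T}$ with

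$$\mathbb Eg(Y^n)\le e^\Delta P_Y^n(\mathcal B)+e^{-k}.$$

*Proof.* If $e^\ell=k$, take $\mathcal T=\mathbb N_0^n$ and $g=\max\{\mathbf 1_{\mathcal B},e^{-k}\}$.

Otherwise $e^\ell=\ln(n/k)$. Put $\eta=\exp(-8e^\ell)=(k/n)^8$ and

$$\mathcal T=\Big\{y:\prod_{i=1}^n\Big(1+\frac\eta{P_Y(y_i)}\Big)\le e^\Delta\Big\},\qquad g(y)=e^{-k}+\sum_{y'\in\mathcal B\cap\mathcal T}\eta^{d_H(y,y')},$$

where $d_H$ is the Hamming distance. The set $\mathcal T$ is finite, $g$ is $8e^\ell$-regular, and $g\ge1$ on $\mathcal B\cap\mathcal T$. For $y'\in\mathcal T$,

$$\mathbb E\,\eta^{d_H(Y^n,y')}\le\prod_i\big(P_Y(y_i')+\eta\big)\le e^\Delta P_Y^n(y').$$

Summing over $y'$ gives the bound on $\mathbb Eg$. Finally, Markov's inequality for the square root of the product gives

$$\Pr\{Y^n\notin\mathcal T\}\le e^{-\Delta/2}(1+A_Y\sqrt\eta)^n\le\exp\big(-\Delta/2+A_Yk\,e^{-3e^\ell}\big)\le e^{-\Delta/4}.\qquad∎$$

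**Lemma 13.** Under the assumptions of Lemma 12, for $0<\gamma\le\frac12$ and $\omega=8e^\ell$,

$$S(n,k,N)\le e^{-\Delta/4}+e^{-c_W\Delta^2/N}+3\exp\big(\gamma^*k-\gamma(k-NC(W)-2\Delta)\big).\tag{16}$$

The middle term is absent if $N=0$.

*Proof.* Group the values of $K$ in order, closing a group as soon as its probability reaches $e^{-k}$. Replacing $K$ and $L$ by their groups does not decrease $\Pr\{K=L\}$. We may therefore assume that

$$|\mathcal K|\le2e^k,\qquad\max_j\Pr\{K=j\}\le2e^{-k}.\tag{17}$$

For $j\in\mathcal K$ and an output word $z$, define

$$c_z=e^{NC(W)+\Delta}Q^N(z),\qquad w_{jz}(x)=\mathbf 1\{\Phi(x)=j\}\min\{W^N(z|\Lambda(x)),c_z\}.$$

Let $g_{jz}$ be the function that Lemma 12 assigns to $\{y:\Psi(y,z)=j\}$. By that lemma and (C1), $\Pr\{K=L\}$ is at most the first two terms of (16) plus

$$\Sigma=\sum_{j,z}\mathbb E\big[w_{jz}(X^n)\,g_{jz}^\gamma(Y^n)\big].$$

Each summand satisfies

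$$\begin{aligned}\mathbb E[w_{jz}\,T(g_{jz}^\gamma)]&\overset{(a)}{\le}\|w_{jz}\|_{1/(1-\gamma^*)}(\mathbb Eg_{jz})^\gamma\\&\overset{(b)}{\le}c_z^{\gamma^*}(\mathbb Ew_{jz})^{1-\gamma^*}(\mathbb Eg_{jz})^\gamma\\&\overset{(c)}{\le}(2e^{-k})^{\gamma-\gamma^*}(\mathbb Ew_{jz})^{1-\gamma}(c_z\mathbb Eg_{jz})^\gamma,\end{aligned}$$

where $(a)$ follows from Hölder's inequality and Theorem 4, $(b)$ from $w_{jz}\le c_z$, and $(c)$ from $\mathbb Ew_{jz}\le2e^{-k}c_z$ and $\gamma^*\le\gamma$.

We have $\sum_{j,z}\mathbb Ew_{jz}\le1$. For each $z$ the decoding sets partition $\mathbb N_0^n$, so (17) gives

$$\sum_{j,z}c_z\,\mathbb Eg_{jz}\le e^{NC(W)+\Delta}(e^\Delta+2)\le3e^{NC(W)+2\Delta}.$$

Hölder's inequality for the sum over $(j,z)$ now yields

$$\Sigma\le(2e^{-k})^{\gamma-\gamma^*}\big(3e^{NC(W)+2\Delta}\big)^\gamma .$$

Since $6^\gamma\le3$, (16) follows. ∎

### C. Proof of Theorems 7 and 8

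For Theorem 7, take $\gamma=\ell^{-3}$ and $\Delta=k/\ell^2$. Since $N=O(k)$ and $k\ge e^\ell$, the first two terms of (16) tend to zero. By part 1 of Lemma 11, the exponent in the third term is at most

$$\gamma\big(NC(W)-k\Gamma(\ell)+O(k/\ell^2)\big).$$

If $c_0$ is large enough, this is at most $-k/\ell^5$, which tends to $-\infty$. Theorem 7 is proved.

For Theorem 8, fix $t>0$ and take $\gamma=t/\ell$ and $\Delta=k\ell^{-1/4}$. The first two terms of (16) are $\exp(-\Omega(k/\sqrt\ell))$, which is negligible on the scale $k/\ell$. By part 2 of Lemma 11,

$$\limsup\frac\ell k\ln S(n,k,N)\le-\big((1-\beta)t-\ln(1-\rho+\rho e^t)\big).\tag{18}$$

Because $1-\beta>\rho$, the supremum over $t>0$ of the expression in parentheses is $d(1-\beta\|\rho)$. This proves part 1.

If $N=0$, then (18) holds with $\beta=0$. Letting $t\to\infty$ gives $\limsup\frac\ell k\ln S(n,k,0)\le\ln\rho$. It remains to prove the same bound with $\sigma$.

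Assume (17), and apply Theorem 4 and Lemma 12 with the roles of $X$ and $Y$ exchanged. Let $\tilde\gamma$ be the resulting exponent, so that $\ell\tilde\gamma\to\ln(1-\sigma+\sigma e^t)$. Let $g_j$ be the regular function assigned to $\Phi^{-1}(j)$. Then $\mathbb Eg_j\le3e^{\Delta-k}$ and $\sum_j\mathbb Eg_j\le3e^\Delta$. Hence

$$\begin{aligned}\Pr\{K=L\}&\overset{(a)}{\le}e^{-\Delta/4}+\sum_j\Pr\{L=j\}^{1-\tilde\gamma}(\mathbb Eg_j)^\gamma\\&\overset{(b)}{\le}e^{-\Delta/4}+(3e^{\Delta-k})^{\gamma-\tilde\gamma}(3e^\Delta)^{\tilde\gamma},\end{aligned}$$

where $(a)$ follows from Hölder's inequality and Theorem 4, and $(b)$ from Hölder's inequality for the sum over $j$. Thus

$$\limsup\frac\ell k\ln S(n,k,0)\le\ln(1-\sigma+\sigma e^t)-t .$$

The right-hand side tends to $\ln\sigma$ as $t\to\infty$. This completes the converse proofs. ∎

## VI. Conclusion

The CR capacity formula carries over to the Poisson source, but two refinements known for binary symmetric and Gaussian sources do not. There is no exponential strong converse that is uniform in the number of samples, and polynomially many samples do not attain the best exponent. The reason is that the most efficient events are very large counts, in which each arrival carries about $\ell$ nats. This one scale determines the low-rate capacity, the second-order communication cost and the agreement exponent.

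The results assume one-way communication and fixed intensities, and Theorems 7 and 8 assume $n/k\to\infty$. Interactive protocols, and the transition to Gaussian behaviour as the intensities grow, are not treated here.
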